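# Storage allocation on trees: near-logarithmic hardness and the role of the demand range

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Storage Allocation Problem (SAP) on trees, tasks are paths in an edge-capacitated tree, and every selected task needs one contiguous block of the resource, the same on all of its edges. Adamaszek, Chalermsook, Ene and Wiese gave an $O(\log n)$-approximation whose logarithm comes entirely from a centroid decomposition. We ask whether this loss can be avoided. Our main result is that, unless NP has randomized quasi-polynomial time algorithms, SAP on trees has no $(\log n)^{1-\epsilon}$-approximation, even for unit-weight upward instances on trees of maximum degree three. The hard instances have exponentially large demands. We complement this with a randomized $O(\log\log(n\Delta))$-approximation for all trees and all non-negative submodular objectives, where $\Delta$ is the ratio of the largest to the smallest demand. For quasi-polynomially bounded demands this improves the ratio to $O(\log\log n)$. We also show, unconditionally, that the natural LP relaxation has integrality gap $\Omega(\log n/\log\log n)$.

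**Keywords** Storage allocation · Unsplittable flow · Hardness of approximation · Submodular functions

**Mathematics Subject Classification** 68W25 · 68Q17 · 90C05

## 1 Introduction

Many resources have to be handed out in contiguous blocks. A process needs consecutive memory addresses, and a connection needs one frequency band on all the links it crosses. Adding this requirement to the Unsplittable Flow problem (UFP) gives the Storage Allocation Problem (SAP). On paths, both problems have constant-factor approximations [3,4,15].

On trees, Adamaszek, Chalermsook, Ene and Wiese [1] obtained an $O(\log^2 n)$-approximation for submodular UFP and an $O(\log n)$-approximation for submodular SAP. There, contiguity helps. If all tasks pass through the root, conflicts need to be checked only next to the root, and SAP has an $O(1)$-approximation. The remaining logarithm is the price of reducing to this case by the centroid decomposition of [7]. On paths, the same decomposition loses a logarithm that better algorithms avoid. This suggests the following question.

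*Is the loss of the centroid decomposition inherent for storage allocation on trees?*

To our knowledge, no super-constant lower bound was known, and $O(\log n)$ was the best upper bound even for polynomially bounded demands.

**Our contributions.** Let $n$ be the number of vertices plus the number of tasks, and let $\Delta=d_{\max}/d_{\min}$. Numbers are encoded in binary. As in [1], an instance is *upward* if the tree is rooted and each task joins a vertex to one of its ancestors. We show that almost all of the logarithm is inherent, already on such instances.

**Theorem 1** *Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}})$, no randomized quasi-polynomial time algorithm approximates SAP on trees within $(\log n)^{1-\epsilon}$, or within $(\log\log(n\Delta))^{1-\epsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial time constant-factor approximation. These statements hold for unit-weight upward instances on trees of maximum degree three.*

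In our instances, all tasks together form a feasible UFP solution, so the difficulty is due to contiguity alone. The demands are exponentially large, and the next result shows that the construction needs very large demands.

**Theorem 2** *There is a randomized polynomial time $O(\log\log(n\Delta))$-approximation for SAP on arbitrary trees with a non-negative submodular objective. In particular, the ratio is $O(\log\log n)$ when $\Delta$ is quasi-polynomially bounded.*

By Theorem 1, and under its assumption, the exponent of $\log\log(n\Delta)$ cannot be lowered. Finally, our construction gives an unconditional bound for the relaxation SAP-LP of [1], extended to general instances by imposing its constraints on every edge.

**Theorem 3** *The integrality gap of SAP-LP is $\Omega(\log n/\log\log n)$, even for unit-weight upward instances on trees of maximum degree three.*

The same instances disprove a conjecture of Felsner, Joret, Micek, Trotter and Wiechert [11, Conjecture 3] on orthogonal tree-decompositions (Sect. 4).

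**Other related work.** On paths, SAP has a $(2+\epsilon)$-approximation [15], and ratios below 2 are known in special cases [16]. Our hard instances are independent set problems whose objects are products of an upward path and an interval. When the tree is a path, these are rectangles, for which an $O(\log\log n)$-approximation is known [6]. The closest construction to ours is in [11], where Burling's triangle-free graphs are represented by products of *subtrees* and intervals.

Our reduction borrows several ideas. One coordinate encodes the history of an online game, as in Krawczyk and Walczak [13]. Here the game resembles randomized online path coloring on trees, for which Leonardi and Vitaletti [14] proved an $\Omega(\log\log n)$ lower bound. The layers are indexed as in the multilayered PCP of [9], conflicts come from contradicting PCP views as in [10], and the union bound over a random layered graph is in the spirit of [17].

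Our algorithm uses top-drawn rectangles [4], strips for small tasks [3], the line selection of [2], and first-fit with demands rounded to powers of two [12]. Its new part is a tree counterpart of the boxing technique of Buchsbaum et al. [5].

## 2 Preliminaries

**Formal problem definitions.** An instance of SAP-tree consists of a tree $T$ with capacities $u_e\in\mathbb Z_+$ and a set $\mathcal T$ of tasks. Task $i$ has a path $p_i$ with at least one edge and a demand $d_i\in\mathbb Z_+$. Its *bottleneck* is $b_i=\min_{e\in p_i}u_e$, and we assume $1\le d_i\le b_i$.

A set $S\subseteq\mathcal T$ is *feasible* if there are heights $h(i)\in[0,b_i-d_i]$ for $i\in S$ such that the intervals $[h(i),h(i)+d_i)$ of any two tasks sharing an edge are disjoint. Rounding heights down preserves this, so it does not matter whether they are integral. We maximize $f(S)$, where $f$ is non-negative, submodular, and given by a value oracle. *Unit weights* means $f(S)=|S|$.

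**Rigid instances.** A *rigid instance* consists of a rooted tree, rows $1,\dots,H$, and a set of tasks. Task $i$ has an upward path $p_i$ and a range of rows $\{r_i,\dots,r_i'\}$. The lowest edge of $p_i$ is *private*, that is, used by no other task. Two tasks *conflict* if they share both an edge and a row.

**Lemma 1** *Give task $i$ the demand $3^{r'_i}-3^{r_i-1}$, give its private edge the capacity $3^{r'_i}$, and give all other edges the capacity $|\mathcal T|\cdot 3^H$. Then a set is feasible for SAP-tree if and only if it is conflict-free.*

*Proof* At the height $b_i-d_i$, task $i$ occupies $[3^{r_i-1},3^{r'_i})$. Disjoint row ranges give disjoint intervals, so conflict-free sets are feasible.

Conversely, every admissible height satisfies $h(i)\le 3^{r_i-1}$ and $h(i)+d_i>3^{r'_i-1}$. So task $i$ covers the point $3^{r-1}$ for each of its rows $r$, and conflicting tasks always overlap. □

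**Concentration.** We use Hoeffding's inequality: a sum of $N$ independent variables with values in $[0,a]$ exceeds its mean by $\eta$ with probability at most $\exp(-2\eta^2/(Na^2))$.

## 3 Hardness of upward instances

In this section we prove Theorem 1. We first state the reduction and derive the theorem from it. Sections 3.2 and 3.3 build and analyze a family of rigid instances, and Sect. 3.4 uses them to obtain the reduction.

### 3.1 The reduction

A *$k$-formula* $\phi$ is a list of *terms*, each a conjunction of $k$ literals on distinct variables. We require that the negation of every literal occurring in $\phi$ also occurs in $\phi$. Let $\operatorname{val}(\phi)$ be the largest fraction of the terms that one assignment satisfies.

**Theorem 4** (Samorodnitsky and Trevisan [19]) *For every $q\ge1$, SAT has a non-adaptive PCP verifier that uses logarithmically many random bits and reads $q^2+2q$ proof bits. It has at most $2^{2q}$ accepting views per random string, completeness at least $1/2$, and soundness at most $2^{1-q^2}$.*

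**Lemma 2** *For every $\delta>0$ there are integers $k_0$ and $\gamma\ge2$ such that it is NP-hard to distinguish $k_0$-formulas of value at least $\gamma^{-\delta}$ from those of value at most $1/\gamma$.*

*Proof* Choose $q\ge2$ with $2q+2\le\delta(q^2-2)$, and put $k_0=q^2+2q$ and $\gamma=2^{q^2-2}$. Let $R$ be the number of random strings. Write one term for each random string and each consistent accepting view, padding with fresh variables if necessary. The largest number of simultaneously satisfiable terms is $R$ times the largest acceptance probability.

There are at most $2^{2q}R$ terms. If there are fewer than $R/2$, the input is unsatisfiable, and we output all $2^{k_0}$ terms on $k_0$ variables instead. Otherwise the value is at least $2^{-2q-1}$ for satisfiable inputs and at most $2^{2-q^2}$ for the others. Finally, append a copy of each term with all literals negated. This does not increase the value and at most halves it. □

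**Theorem 5** *There is a randomized algorithm that, given a $k$-formula $\phi$ with $M$ terms and an integer $K\ge2$, outputs a number $W$ and a unit-weight upward instance of SAP-tree of maximum degree three such that*

- *$n\le(KM)^{O(K)}$, $\Delta\le3^n$, and the expected running time is $(KM)^{O(K)}\operatorname{poly}(|\phi|)$;*
- *$\mathrm{OPT}\ge W\cdot K\operatorname{val}(\phi)$ always holds;*
- *$\mathrm{OPT}\le W\cdot(K\operatorname{val}(\phi)+k^2\ln K+k+3)$ holds with probability at least $9/10$.*

*Proof of Theorem 1* Let $\epsilon<1$ and $\delta=\epsilon/3$, and let $\phi_0$ be a formula of size $N$ from Lemma 2. Take $r$ copies of $\phi_0$ on disjoint variable sets. Let $\phi$ consist of all conjunctions of one term from each copy. Then $\operatorname{val}(\phi)=\operatorname{val}(\phi_0)^r$, $k=k_0r$ and $M\le N^r$.

Apply Theorem 5 with $K=\gamma^r$, so that $k=O(\log K)$. In the yes case, $\mathrm{OPT}\ge WK^{1-\delta}$. In the no case, $\mathrm{OPT}=O(W\log^3K)$ with probability at least $9/10$. The gap is therefore $\Omega(K^{1-\delta}/\log^3K)$.

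For constant $r$ the reduction is polynomial, and the gap can be made larger than any given constant. This proves the second statement.

Now take the least $r$ with $K\ge(\log N)^{1/\delta}$. Then $K=\operatorname{polylog}N$ and
$$\log n=O(K\log K\log N)=O(K^{1+\delta}\log K).$$
Since $(1+\delta)(1-\epsilon)<1-2\delta$, the gap is $\omega((\log n)^{1-\epsilon})$. Also, $\log\log(n\Delta)=O(\log n)$. So either approximation, repeated to boost its success probability, would decide SAT in randomized quasi-polynomial time. □

### 3.2 The construction

The input to the construction is an integer $K\ge2$, a set of *labels* $L=\mathbb Z_M$, and a stochastic matrix $P$ on $L$. We build a rigid instance with $K$ levels of $W$ tasks each.

The idea is easiest to see with one label. Each task continues along a random path to a leaf, and it can be selected only if this path is not obstructed by selected tasks of lower levels. Once selected, it obstructs higher levels in turn. The profit of a level is thus paid for by a drop in the fraction of unobstructed paths, and all levels together yield only $O(W)$. Labels steer the random paths, so that a satisfying assignment can escape this bound.

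**The tree.** Put $D=K^4$, $Z=8K^5M^4$ and $m=ZMD$. Let $X=[Z]\times L\times[D]$ and $Y=[m]$, so that $|X|=|Y|=m$. We call $x=(a,\alpha,z)\in X$ a *slot*, with *comb* $(a,\alpha)$ and *depth* $z$.

For $0\le t\le K$, each string $(x_{t+1},\dots,x_K)\in X^{K-t}$ is a vertex, called a *hub* of level $t$. The hub of level $K$ is the root. From each hub $(x_{t+1},\dots,x_K)$ with $t\ge1$ we hang one path of $D$ edges for every comb. The $z$-th edge from the top of the path for $(a,\alpha)$ is the *head edge* of the slot $x=(a,\alpha,z)$ at this hub. We join its lower endpoint to the hub $(x,x_{t+1},\dots,x_K)$.

**Labels.** Choose shifts $\sigma(a,y)\in\mathbb Z_M$ independently and uniformly for all $a\in[Z]$ and $y\in Y$. For $x=(a,\alpha,z)$, put $\lambda(x,y)=\alpha+\sigma(a,y)$. For each $y$, every label is taken by exactly $m/M$ slots. Hence
$$\mu_{\alpha,y}(x)=\frac Mm\,P(\alpha,\lambda(x,y))$$
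is a probability distribution on $X$ for all $\alpha$ and $y$.

**Tasks.** The rows are the strings of $Y^K$ in lexicographic order. For each $t\in[K]$ and each string $(y_1,\dots,y_t;x_t,\dots,x_K)$ there is one task of *level* $t$, which we identify with this string. So each level has $W=m^{K+1}$ tasks. The task has the following attributes.

- Its label is $\alpha=\lambda(x_t,y_t)$.
- Its rows are those with prefix $(y_1,\dots,y_t)$.
- Its *tail* $(x_1,\dots,x_{t-1})$ is random, with $x_s$ drawn from $\mu_{\alpha,y_s}$. Given the shifts, all these draws, over all tasks, are independent.
- Its path starts with the head edge of $x_t$ at the hub $(x_{t+1},\dots,x_K)$, descends to the hub $(x_1,\dots,x_K)$, and ends with a new private edge.

For a task $i$ as above and $1\le s<t$, the *trace* $i|_s$ is the level-$s$ task $(y_1,\dots,y_s;x_s,\dots,x_K)$. A *cell* is a set of $D$ tasks of one level whose strings differ only in the depth of their first slot. All tasks in a cell have the same label. We write $j\preceq j'$ if $j$ and $j'$ lie in one cell and the depth of $j$ is at most that of $j'$.

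**Lemma 3** *Distinct tasks of the same level do not conflict. A task $i$ of level $t$ conflicts with a task $j$ of level $s<t$ if and only if $j\preceq i|_s$. In that case their labels satisfy $P(\alpha_i,\alpha_j)>0$.*

*Proof* Two upward paths share an edge if and only if one contains the top edge of the other. The path of $i$ contains no head edge of a higher level, and only its own head edge at level $t$. At level $s<t$, it contains exactly those head edges at the hub $(x_{s+1},\dots,x_K)$ that lie in the comb of $x_s$ and are no deeper than $x_s$.

Two row ranges meet if and only if one prefix extends the other. This gives the first two statements. For the last one, $\alpha_j=\lambda(x_s,y_s)$, and $x_s$ was drawn from $\mu_{\alpha_i,y_s}$. □

To obtain maximum degree three, insert a binary tree between each hub and its outgoing edges. Paths still start with their head edges. A path that uses an inserted edge also uses the edge entering that hub, so the conflicts do not change. The instance has $n=O(Km^{K+1})$ and $m^K\le n$ rows, so Lemma 1 gives $\Delta\le3^n$.

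### 3.3 Bounding conflict-free sets

For vectors indexed by $L$, let $\langle u,v\rangle=\frac1M\sum_\alpha u(\alpha)v(\alpha)$, and let $uv$ be the coordinatewise product. Define
$$\mathcal R_0=\{0\},\qquad \mathcal R_{t+1}=\{\theta+(\mathbf 1-P\theta)\rho:\ \theta\in\{0,1\}^L,\ \rho\in\mathcal R_t\},$$
and $\Phi_t(c)=\max_{\rho\in\mathcal R_t}\langle\rho,c\rangle$. We have $\mathcal R_t\subseteq\mathcal R_{t+1}\subseteq[0,t+1]^L$ and $|\mathcal R_K|\le2^{KM}$.

Informally, $\Phi_t(c)$ is the best profit from $t$ further levels when a $c(\alpha)$ fraction of the paths for label $\alpha$ is unobstructed and each level simply picks a set $\theta$ of labels. We show that arbitrary solutions do little better.

**Proposition 1** *With probability at least $9/10$, every conflict-free set has at most $W(\Phi_K(\mathbf 1)+2)$ tasks.*

The first step shows that a solution cannot exploit the particular shifts. For $c\in[0,1]^L$, $\rho\in\mathcal R_K$ and $\beta\in L$, let
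$$F(c,\rho,\beta)=\max\Big\{c(\beta),\ \sum_{\alpha}\rho(\alpha)c(\alpha)P(\alpha,\beta)\Big\}.$$
Below, expectations over $x$, $y$ and $\beta$ are uniform.

**Lemma 4** *With probability at least $1-e^{-m}$ over the shifts, all families $(c_x)_{x\in X}$ in $[0,1]^L$ and $(\rho_y)_{y\in Y}$ in $\mathcal R_K$ satisfy*
$$\mathbb E_{x,y}F(c_x,\rho_y,\lambda(x,y))\le\mathbb E_{x,y,\beta}F(c_x,\rho_y,\beta)+\frac1K.\tag{1}$$

*Proof* We have $0\le F\le KM$. Rounding the entries of $c$ up to multiples of $1/(2K^2M)$ does not decrease $F$ and increases it by at most $1/(2K)$. It thus suffices to prove (1) for rounded vectors, with error $1/(2K)$. The number of choices of the two families is then at most
$$(2K^2M+1)^{Mm}\,2^{KMm}\le\exp(3KM^2m).$$

Fix one choice, and group the left side of (1) by the $Zm$ pairs $(a,y)$. It becomes an average of $Zm$ independent variables in $[0,KM]$, whose mean is the expectation on the right side. It exceeds this mean by $1/(2K)$ with probability at most $\exp(-Zm/(2K^4M^2))=\exp(-4KM^2m)$. A union bound completes the proof. □

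Fix shifts that satisfy (1). For a set $S$ of tasks, call $i\in S$ *free* if none of its traces is in $S$. Let $\operatorname{free}(S)$ be the number of free tasks of $S$.

**Lemma 5** *For every fixed $S$, the expectation of $\operatorname{free}(S)$ over the tails is at most $W(\Phi_K(\mathbf 1)+1)$.*

*Proof* For $0\le t\le K$ and a string $\omega=(y_1,\dots,y_t;x_{t+1},\dots,x_K)$, define $c_\omega\in[0,1]^L$ as follows. Draw $x_s$ from $\mu_{\alpha,y_s}$, independently for $s=1,\dots,t$. Then $c_\omega(\alpha)$ is the probability that none of the tasks $(y_1,\dots,y_s;x_s,\dots,x_K)$ with $1\le s\le t$ is in $S$.

Let $\Psi_t$ be the average of $\Phi_{K-t}(c_\omega)$ over these strings. Then $\Psi_0=\Phi_K(\mathbf 1)$ and $\Psi_K=0$. Let $G_t$ be the expected number of free tasks of level $t$, divided by $W$. It suffices to prove
$$G_t+\Psi_t\le\Psi_{t-1}+1/K\qquad(1\le t\le K).\tag{2}$$

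Fix $y_1,\dots,y_{t-1}$ and $x_{t+1},\dots,x_K$. Write $c_x$ for the vector of the string obtained by adding $x_t=x$, and $c'_y$ for the one obtained by adding $y_t=y$. Let $S(x,y)\in\{0,1\}$ indicate whether the level-$t$ task obtained by adding both is in $S$. If it is, then it is free with probability $c_x(\lambda(x,y))$. Moreover,
$$c'_y(\alpha)=\sum_x\mu_{\alpha,y}(x)\,(1-S(x,y))\,c_x(\alpha).$$

Choose $\rho_y\in\mathcal R_{K-t}$ attaining $\Phi_{K-t}(c'_y)$. Substituting the definition of $\mu$ gives
$$\Phi_{K-t}(c'_y)=\mathbb E_x\Big[(1-S(x,y))\sum_\alpha\rho_y(\alpha)c_x(\alpha)P(\alpha,\lambda(x,y))\Big].$$
Consequently,
$$\mathbb E_{x,y}\big[S(x,y)\,c_x(\lambda(x,y))\big]+\mathbb E_y\Phi_{K-t}(c'_y)\le\mathbb E_{x,y}F(c_x,\rho_y,\lambda(x,y)).\tag{3}$$

Now consider any $c$ and any $\rho\in\mathcal R_{K-t}$. Let $\theta(\beta)=1$ if the maximum in $F(c,\rho,\beta)$ is attained by its first entry, and $\theta(\beta)=0$ otherwise. Since $P$ is stochastic,
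$$\mathbb E_\beta F(c,\rho,\beta)=\langle\theta+(\mathbf 1-P\theta)\rho,\ c\rangle\le\Phi_{K-t+1}(c).$$
By (1), the right side of (3) is therefore at most $\mathbb E_x\Phi_{K-t+1}(c_x)+1/K$. Averaging over the fixed coordinates gives (2). □

The last step shows that a solution cannot exploit the particular tails either. This is the purpose of the combs: a cell has $D$ independent tails, but only $D+1$ ways to obstruct higher levels.

*Proof of Proposition 1* Call $S$ *closed* if $j\in S$ and $j\preceq j'$ imply $j'\in S$. There are $KW/D$ cells, and $\ln(D+1)\le\sqrt D=K^2$. Hence the number of closed sets is $(D+1)^{KW/D}\le e^{W/K}$.

For fixed $S$, whether a task is free depends only on its own tail. So $\operatorname{free}(S)$ is a sum of at most $KW$ independent indicators, and it exceeds its mean by $W$ with probability at most $e^{-2W/K}$. By Lemmas 4 and 5, all closed sets satisfy $\operatorname{free}(S)\le W(\Phi_K(\mathbf 1)+2)$, except with probability $e^{-m}+e^{-W/K}<1/10$.

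Let $I$ be conflict-free, and let $S$ be the smallest closed set containing it. If a trace $i|_s$ of some $i\in I$ were in $S$, then some $j\in I$ would satisfy $j\preceq i|_s$. By Lemma 3, $j$ would conflict with $i$. Hence $|I|\le\operatorname{free}(S)$. □

### 3.4 Proof of Theorem 5

Identify the terms of $\phi$ with $L$, and let $L_\ell$ be the set of terms containing the literal $\ell$. Define $P(\alpha,\cdot)$ by choosing a uniform literal $\ell$ of $\alpha$ and then a uniform term of $L_{\neg\ell}$. Run the construction and apply Lemma 1. The size bounds were shown in Sect. 3.2.

By Lemma 3, the labels of conflicting tasks contain opposite literals. So the tasks whose labels are satisfied by an optimal assignment are conflict-free. Each label occurs on exactly $KW/M$ tasks, which gives $\mathrm{OPT}\ge WK\operatorname{val}(\phi)$. The upper bound follows from Proposition 1 and the next lemma.

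**Lemma 6** $\Phi_K(\mathbf 1)\le K\operatorname{val}(\phi)+k^2\ln K+k+1$.

*Proof* Every $\rho\in\mathcal R_K$ has the form
$$\rho(\alpha)=\sum_{t=1}^K\theta_t(\alpha)\prod_{s<t}\big(1-(P\theta_s)(\alpha)\big)$$
with $\theta_1,\dots,\theta_K\in\{0,1\}^L$. For a literal $\ell$, let
$$A_t(\ell)=\frac1{|L_\ell|}\sum_{s\le t}\sum_{\alpha\in L_\ell}\theta_s(\alpha).$$
Let $\tau(\ell)$ be the first $t$ with $A_t(\ell)\ge k\ln K$, or $K$ if there is none. Then $A_{\tau(\ell)}(\ell)\le k\ln K+1$.

For each variable, make the literal with the smaller value of $\tau$ true, breaking ties arbitrarily. The terms satisfied by this assignment contribute at most $K\operatorname{val}(\phi)$ to $\langle\rho,\mathbf 1\rangle$.

Any other term $\alpha$ contains a literal $\ell$ with $\tau(\neg\ell)\le\tau(\ell)$. For $\tau(\ell)<t\le K$ we have $\tau(\neg\ell)<K$, and so
$$\sum_{s<t}(P\theta_s)(\alpha)\ge A_{t-1}(\neg\ell)/k\ge\ln K.$$
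The $t$-th summand of $\rho(\alpha)$ is then at most $1/K$. It follows that
$$\rho(\alpha)\le1+\sum_{\ell\in\alpha}\ \sum_{t\le\tau(\ell)}\theta_t(\alpha).$$
Summed over all terms, the right side is
$$M+\sum_\ell|L_\ell|\,A_{\tau(\ell)}(\ell)\le M+kM(k\ln K+1).$$
Dividing by $M$ proves the lemma. □

## 4 Applications

**The integrality gap.** SAP-LP has a variable $\xi(i,h)\ge0$ for each task $i$ and each integer $h\in[0,b_i-d_i]$. With unit weights, it maximizes $\sum_{i,h}\xi(i,h)$ subject to $\sum_h\xi(i,h)\le1$ for each task and
$$\sum_{i:\,e\in p_i}\ \sum_{h:\,q\in[h,h+d_i)}\xi(i,h)\le1$$
for each edge $e$ and integer $q$.

*Proof of Theorem 3* Run the construction with $M=1$. Then $\mathcal R_K=\{0,1\}$, so $\mathrm{OPT}\le3W$ with probability at least $9/10$.

Call a task $i$ of level $t$ *bad* if, for some $2\le s<t$, the tails of $i$ and $i|_s$ use the same comb in position $s-1$. Tails are uniform and independent, and $i|_s$ does not depend on position $s-1$ of the tail of $i$. So $i$ is bad with probability at most $K/Z\le1/8$. By Markov's inequality, there is an outcome in which $\mathrm{OPT}\le3W$ and at most half of the tasks are bad. Fix it and delete the bad tasks.

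Suppose that three remaining tasks $i,j,l$ conflict pairwise. Their levels are distinct, say $t>s>r$. By Lemma 3, $i|_r$ and $j|_r$ both lie in the cell of $l$. Thus the slot strings of $i$ and $j$ agree in all positions above $r$ and use the same comb in position $r$. As $i$ and $j$ share a row, $j=i|_s$. As $s-1\ge r$, the task $i$ is bad, a contradiction. So the conflict graph is triangle-free.

Set $\xi(i,b_i-d_i)=1/2$ for each remaining task. At these heights, tasks covering a common point $(e,q)$ conflict pairwise, so there are at most two of them. The solution is therefore feasible, and its value is at least $KW/4$. The gap is at least $K/12$, while $\log n=\Theta(K\log K)$. □

**Orthogonal decompositions.** A rooted tree-decomposition is a *spaghetti* decomposition if the bags containing any given vertex form an upward path. Felsner et al. [11, Conjecture 3] conjectured that a graph has chromatic number bounded in terms of $k$ whenever it has a spaghetti decomposition and a path-decomposition such that each bag of the first meets each bag of the second in at most $k$ vertices.

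Consider the triangle-free conflict graph above. The edges of $T$, together with an empty root bag, give a spaghetti decomposition, and the rows give a path-decomposition. The intersection of an edge's bag with a row's bag is a clique, so $k=2$. However, the chromatic number is at least $(KW/2)/(3W)=K/6$. Hence the conjecture is false.

## 5 Instances with a bounded demand range

In this section we prove Theorem 2. We solve an auxiliary UFP instance and then draw a random part of its solution. The *load* of a set of tasks on an edge is the total demand of those tasks that use it.

**Theorem 6** (Chekuri, Vondrák and Zenklusen [8]) *Consider a tree in which no demand exceeds the smallest capacity. There is a randomized polynomial time $O(1)$-approximation for maximizing a non-negative submodular function over the sets whose loads respect the capacities.*

We also need a standard coloring fact; see [18] for a sharper bound.

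**Lemma 7** *If each edge of a tree lies on at most $c$ given paths, they can be partitioned efficiently into $2c-1$ sets of edge-disjoint paths.*

*Proof* Root the tree and color the paths greedily, by increasing depth of their top vertices. An earlier path that shares an edge with $p$ contains one of the at most two edges of $p$ at its top vertex. So at most $2(c-1)$ colors are excluded. □

The following lemma is the main step. We prove it in Sect. 5.2.

**Lemma 8** *Consider tasks with demands in $(0,1]$ and load at most $4$ on every edge. In polynomial time one can sample a subset, together with a non-overlapping drawing of it in the height range $[0,1)$, that contains each task with probability $\Omega(1/\log\log n)$.*

### 5.1 An algorithm

A task is *large* if $d_i>b_i/4$ and *small* otherwise.

**Large tasks.** Let $\zeta_1<\dots<\zeta_J$ be the integer powers of $4/3$ in $[3d_{\min}/4,\,4d_{\max})$, which we call *lines*. Then $J=O(1+\log\Delta)$. For a large task $i$, the interval $[b_i-d_i,b_i)$ contains $[3b_i/4,b_i)$, and hence a line. Assign $i$ to a line in this interval whose index is divisible by the highest power of two, say $2^{\nu(i)}$. We use two properties.

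1. If $\nu(i)=\nu(i')$ and the two tasks have different lines, then $[b_i-d_i,b_i)$ and $[b_{i'}-d_{i'},b_{i'})$ are disjoint. Indeed, between the two indices lies one divisible by a higher power of two, and its line is in neither interval.
2. In a feasible solution, at most four tasks assigned to $\zeta_j$ use any one edge. Indeed, each has height at most $\zeta_j$ and demand greater than $\zeta_j/4$.

**Small tasks.** A small task has *class* $r$ if $2^{r+1}\le b_i<2^{r+2}$. Then $d_i<2^r$, and the *strip* $[2^r,2^{r+1})$ lies below its bottleneck. In a feasible solution, class $r$ has load less than $4\cdot2^r$ on every edge.

**The auxiliary instance.** Take one copy of $T$ for each line and each non-empty class, join the copies by unused edges, and set all capacities to $4$. Put each large task in the copy of its line, with demand $1$. Put each small task in the copy of its class $r$, with demand $d_i/2^r$.

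Every feasible SAP solution respects these capacities. So Theorem 6 gives a set $A$ that respects them and has $\mathbb E f(A)=\Omega(\mathrm{OPT})$. As long as deleting a single task does not decrease $f(A)$, we delete it.

**Drawing.** We perform one of the following two steps, each with probability $1/2$.

- Pick a uniformly random $\nu\in\{0,\dots,\lfloor\log_2J\rfloor\}$. For each line, partition the tasks of $A$ assigned to it into seven edge-disjoint sets by Lemma 7, and pick one at random. Keep the picked tasks with $\nu(i)=\nu$, and draw each at height $b_i-d_i$. This is feasible by property 1.
- Apply Lemma 8 to the tasks of $A$ in each class, and scale the drawing into the strip of that class. This is feasible because the strips are disjoint.

The resulting set $S\subseteq A$ contains each task of $A$ with probability at least $\kappa=\Omega(1/\log\log(n\Delta))$.

**Analysis.** Order $A$ arbitrarily, and let $w_i=f(A_{\le i})-f(A_{<i})$. By submodularity and the deletion step, $w_i\ge f(A)-f(A\setminus\{i\})\ge0$. Submodularity also gives $f(S)\ge f(\emptyset)+w(S)$, with equality for $S=A$. Hence, given $A$,
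$$\mathbb Ef(S)\ge f(\emptyset)+\kappa\,w(A)\ge\kappa f(A).$$
This proves Theorem 2.

### 5.2 Proof of Lemma 8

Put $g=2\lceil\log_2n\rceil+10$ and $B=1/g^2$. The demands above $B$ fall into $O(\log g)$ ranges $(2^{-j-1},2^{-j}]$. Each edge is used by fewer than $8\cdot2^j$ tasks of range $j$, so Lemma 7 partitions these tasks into $16\cdot2^j$ edge-disjoint sets. We can stack $2^j$ random sets in $[0,1)$, which keeps each task of the range with probability $1/16$.

We show below how to keep each task of demand at most $B$ with constant probability. Choosing uniformly among the resulting $O(\log g)$ drawings then proves the lemma. From now on, all demands are at most $B$.

**Pieces.** We decompose the tree recursively, starting with the piece $V(T)$. In a piece $C$ we choose a *center* $v$. The components of $C-v$ are the *branches* of $C$, and they become pieces in turn. A *boundary edge* of $C$ has exactly one endpoint in $C$.

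If $C$ has at most two boundary edges, $v$ is a centroid of $C$, and each branch has at most three. If $C$ has three, $v$ is the median of their endpoints in $C$, and each branch has at most two. The size halves at least every second step, so every chain of nested pieces has length at most $g$.

Assign each task to the smallest piece containing its path. The path then contains the center of that piece. Let $\operatorname{load}_C(e)$ be the load on $e$ of the tasks assigned to $C$.

**Slabs.** Fix a piece $C$ with center $v$, and consider only its tasks. Each task has two ends, and we count its demand at both. An end at $v$ is treated as a branch of its own. The ends in any one branch have total demand at most $4$, and two tasks that share an edge have ends in a common branch.

List the ends in each branch in depth-first order from $v$. Cut the list greedily into consecutive *slabs* of demand at most $2/g$, all but the last of demand at least $1/g$. The tasks using an edge $e$ are those with an end beyond $e$, and these ends are consecutive in one list. Therefore they lie in at most $g\operatorname{load}_C(e)+2$ slabs.

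**Claim 1** *After discarding each task with probability at most $1/2$, we can partition the tasks of $C$ into at most $9g^2$ sets, called boxes, with the following properties. Each box can be drawn within height $84B$, and the tasks with an end in any given slab lie in at most $3g$ boxes.*

*Proof* A *bundle* is the set of all tasks joining the same two slabs. It is *heavy* if its total demand is at least $B$, and *light* otherwise.

Split every heavy bundle greedily into *chunks* of total demand between $B$ and $3B$. Each chunk touches two branches, and each branch touches at most $4/B=4g^2$ chunks. So we can greedily color the chunks with $8g^2$ colors such that chunks touching a common branch get different colors. Each color is a box, and it fits in height $3B$. A slab touches at most $(2/g)/B=2g$ chunks.

For the light bundles, give each slab $a$ an independent uniform value $\pi(a)\in[g]$. Put a light task joining slabs $a$ and $b$ in the box indexed by the multiset $\{\pi(a),\pi(b)\}$. This creates at most $g^2$ further boxes, and each slab touches at most $g$ of them.

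For a light task $i$, let $Q_i$ be the total demand of the tasks in its box that share a branch with it, including $i$. There are three contributions.

- The bundle of $i$ contributes less than $B$.
- The tasks sharing exactly one slab with $i$ have total demand at most $4/g$. Each light one lands in the box of $i$ with probability $1/g$.
- The other tasks sharing a branch with $i$ have total demand at most $8$. Each lands in the box of $i$ with probability at most $2/g^2$.

Hence $\mathbb EQ_i\le21B$. We discard $i$ if $Q_i>42B$, which has probability at most $1/2$.

To draw a light box, round its demands up to powers of two and process them in non-increasing order. Place $i$ at the lowest multiple of its rounded demand at which it avoids all earlier tasks sharing a branch with it. Every lower such position is completely covered by one of those tasks. So the top of $i$ is at most $2Q_i\le84B$. □

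**Bands.** A box *uses* an edge if one of its tasks does. An edge $e$ lies inside at most $g$ pieces. Over all pieces, the number of boxes using $e$ is therefore at most
$$\sum_{C\ni e}3g\,\big(g\operatorname{load}_C(e)+2\big)\le12g^2+6g^2=18g^2.$$

We now assign every box to one of $63g^2$ *bands*, processing each piece before its branches. The boxes of $C$ receive distinct bands, and they avoid the bands of all earlier boxes that use a boundary edge of $C$. At most $3\cdot18g^2=54g^2$ bands are excluded, so $9g^2$ remain.

Distinct boxes in one band use no common edge. Indeed, such boxes would belong to nested pieces $C\subsetneq C'$. The offending task of $C'$ contains both the center of $C'$ and a vertex of $C$, so it uses a boundary edge of $C$. The band of its box was therefore excluded for $C$.

Thus each band can be drawn within height $84B$. We pick $\lfloor g^2/84\rfloor\ge g^2/168$ bands uniformly at random and stack them in $[0,1)$. Every task is kept with constant probability, which completes the proof of Lemma 8. □

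## References

1. Adamaszek, A., Chalermsook, P., Ene, A., Wiese, A.: Submodular unsplittable flow on trees. Math. Program. **172** (2018)
2. Agarwal, P.K., van Kreveld, M., Suri, S.: Label placement by maximum independent set in rectangles. Comput. Geom. **11** (1998)
3. Bar-Yehuda, R., Beder, M., Rawitz, D.: A constant factor approximation algorithm for the storage allocation problem. Algorithmica **77** (2017)
4. Bonsma, P., Schulz, J., Wiese, A.: A constant-factor approximation algorithm for unsplittable flow on paths. SIAM J. Comput. **43** (2014)
5. Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in dynamic storage allocation. SIAM J. Comput. **33** (2004)
6. Chalermsook, P., Walczak, B.: Coloring and maximum weight independent set of rectangles. In: SODA (2021)
7. Chekuri, C., Ene, A., Korula, N.: Unsplittable flow in paths and trees and column-restricted packing integer programs. In: APPROX (2009)
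8. Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. **43** (2014)
9. Dinur, I., Guruswami, V., Khot, S., Regev, O.: A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. **34** (2005)
10. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM **43** (1996)
11. Felsner, S., Joret, G., Micek, P., Trotter, W.T., Wiechert, V.: Burling graphs, chromatic number, and orthogonal tree-decompositions. Electron. J. Combin. **25** (2018). arXiv:1703.07871
12. Kierstead, H.A.: The linearity of first-fit coloring of interval graphs. SIAM J. Discrete Math. **1** (1988)
13. Krawczyk, T., Walczak, B.: On-line approach to off-line coloring problems on graphs with geometric representations. Combinatorica **37** (2017)
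14. Leonardi, S., Vitaletti, A.: Randomized lower bounds for online path coloring. In: RANDOM (1998)
15. Mömke, T., Wiese, A.: A $(2+\epsilon)$-approximation algorithm for the storage allocation problem. In: ICALP (2015)
16. Mömke, T., Wiese, A.: Breaking the barrier of 2 for the storage allocation problem. In: ICALP (2020). arXiv:1911.10871
17. Pyber, L., Rödl, V., Szemerédi, E.: Dense graphs without 3-regular subgraphs. J. Combin. Theory Ser. B **63** (1995)
18. Raghavan, P., Upfal, E.: Efficient routing in all-optical networks. In: STOC (1994)
19. Samorodnitsky, A., Trevisan, L.: A PCP characterization of NP with optimal amortized query complexity. In: STOC (2000)
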